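# Simulating a Markov trajectory from independent transitions: sharp exponents for Hölder transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov kernel $P(x,dy)=t(x,y)\nu(dy)$, where $\nu$ is known and $t$ is unknown, bounded away from zero and Hölder of order $s>0$. We ask how long a trajectory can be generated, with vanishing error in total variation, from $N$ independent stationary transitions. For Lebesgue measure on the $d$-dimensional torus the answer is $N^{\kappa+o(1)}$, where
$$\kappa=\min\Big\{1,\ \frac{2s}{d},\ \frac{s(d+2)+2d}{d(d+1)}\Big\}.$$
For every probability $\nu$ on a compact Euclidean set that gives mass of order $h^d$ to balls of radius $h$, the exponent lies between $\min\{1,2s/d,(s+1)/d\}$ and $\kappa$. The lower value cannot be raised if the ambient dimension is unrestricted. When $\kappa<1$, matching a trajectory thus takes polynomially more independent transitions than it has steps.

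**Keywords:** transition density; Le Cam deficiency; kernel estimates; singular measures.

**Mathematical subject classification:** 62B15, 62M05, 62G05.

## 1 Introduction

For a uniformly ergodic chain with kernel $t(x,y)\nu(dy)$, Dorea (2002) gave conditions for the strong consistency of

$$t_n(x,y)=\frac{\sum_{k=1}^n W(h,x,X_k)W(h,y,X_{k+1})}{\sum_{k=1}^n W(h,x,X_k)}. \tag{1}$$

There $\nu$ is a general measure, which enters the conditions through the masses $\gamma_h(x)$ of its balls. The Lebesgue case goes back to Roussas (1969). Estimator (1) is the one we would use if the pairs $(X_k,X_{k+1})$ were independent. Much later work shows that particular estimators behave as if they were; see Sart (2014) for risk bounds.

This suggests comparing the two kinds of data directly, by the deficiency of Le Cam (1964). Given $N$ independent transitions, can we produce a path of length $n$ that cannot be told from a true trajectory, even by someone who knows $t$?

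The closest comparison known to us is due to Grama and Neumann (2006). They proved local equivalence of nonparametric autoregression and regression for smoothness above $5/2$. Dalalyan and Reiß (2007) compared ergodic diffusions with Gaussian models. These results give sufficient conditions for equivalence under additive noise, and do not measure the loss when equivalence fails. Axelrod et al. (2022) ask how far an independent sample can be enlarged. Paparoditis and Politis (2002) and Fonteneau et al. (2013) build artificial paths by joining observed transitions whose endpoints are close.

We determine the exponent of the longest possible path for Hölder transition densities that are bounded away from zero. Theorem 1 does so on the torus, for every smoothness and dimension. Theorems 2 and 3 give the best and the worst exponent among measures with $\gamma_h(x)\asymp h^d$. These agree unless $1<s<d-1$.

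Our simulator joins nearby transitions, reading the data by the soft local times of Popov and Teixeira (2015). It then removes most of the bias by a rejection step based on signed kernel estimates. Unbiased acceptance rules of this kind come from the Bernoulli factory of Keane and O'Brien (1994). The impossibility results apply to all simulators. They combine the integration by parts behind the van Trees inequality (Gill and Levit (1995)) with the quadratic test functions of Korovkin (1960).

## 2 Preliminaries and Main Results

Let $\nu$ be a probability on a compact set $E\subset R^m$. Put $\nu^2=\nu\times\nu$ and $\gamma_h(x)=\nu\{y:|y-x|\le h\}$.

**Condition 1.** There are a real $d>0$ and constants $c_0,C_0>0$ such that $c_0h^d\le\gamma_h(x)\le C_0h^d$ for all $x\in E$ and $0<h\le1$.

Examples are Lebesgue measure on a cube and the natural measure on a Cantor set. By the *torus* we mean $R^d/Z^d$ with Lebesgue measure, embedded in $R^{2d}$ as a product of circles.

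Fix $s>0$ and $L>1$. Let $\|f\|_s$ be the largest of the sup norms of $f$ and its derivatives of order less than $s$, and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

**Definition 1.** The class $\mathcal T$ consists of the functions $t$ on $R^{2m}$ such that $\|t\|_s\le L$, $t\ge1/L$ on $E^2$, and $\int t(x,y)\nu(dy)=1$ for $x\in E$.

Each $t\in\mathcal T$ has a stationary density $p$, with $\|p\|_s\le L$ and $p\ge 1/L$ on $E$. With the norm $\|\mu\|=\sup_A|\mu(A)|$, Doeblin's argument gives

$$\|P^k(x,\cdot)-p\nu\|\le(1-1/L)^k. \tag{2}$$

The density $q(x,y)=p(x)t(x,y)$ of one transition has bounded norm $\|q\|_s$, and $L^{-2}\le q\le L^2$ on $E^2$.

**Definition 2.** Let $Q_t^N$ be the law of $N$ independent pairs with density $q$, and $P_t^n$ the law of the stationary path $(X_0,\dots,X_n)$. Put

$$\delta(N,n)=\inf_S\ \sup_{t\in\mathcal T}\|SQ_t^N-P_t^n\|,$$

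where $S$ ranges over the Markov kernels from $(E^2)^N$ to $E^{n+1}$. The *simulator* $S$ may depend on $\nu,s,L,N,n$, but not on $t$.

**Remark 1.** The deficiency $\delta(N,n)$ is nondecreasing in $n$. Simulation in the opposite direction is always cheap. By (2), widely spaced transitions of a trajectory of length $CN\log N$ have a law within $o(1)$ of $Q_t^N$.

We need four lemmas.

**Lemma 1. (Popov and Teixeira (2015), Proposition 4.1).** *Let $\Xi$ be a Poisson process on $E^2\times[0,\infty)$ with intensity $\mu\times du$, where $\mu$ is finite. Let $g\ge0$ be bounded, with $\int g\,d\mu>0$. Let $\xi$ be the least number such that some point $(Z,u)$ of $\Xi$ has $u=\xi g(Z)$. Then $\xi$ is exponential with rate $\int g\,d\mu$, and $Z$ is independent of $\xi$ with law proportional to $g\mu$. The other points, moved from $(z,u)$ to $(z,u-\xi g(z))$, form a copy of $\Xi$ independent of $(\xi,Z)$.*

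**Lemma 2.** *Let $(\mathcal H_k)$ be a filtration and let $0\le D_k\le b$ be $\mathcal H_{k+1}$-measurable. For $0<\lambda\le1$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$\sum_{k<n}D_k\le(1+\lambda)\sum_{k<n}E(D_k|\mathcal H_{k-1})+2bu/\lambda .$$

**Lemma 3.** *Let $\mu$ be a probability on a Borel set, $\mathcal V$ a space of bounded measurable functions of dimension at most $k$, and $M\ge1$ an integer. For $z$ outside a set of measure at most $2k/M$ there are weights $w(z,\cdot)$ with*
$$|w|\le2M,\qquad \int|w(z,\cdot)|\,d\mu\le k,\qquad \int w(z,\cdot)f\,d\mu=f(z)\quad\forall f\in\mathcal V .$$

**Lemma 4.** *Let $\psi_\alpha$ be finitely many functions with $\sum_\alpha|\psi_\alpha|\le C$, and let $0<\epsilon\le1$. Suppose that $t_\theta=1+\epsilon\sum\theta_\alpha\psi_\alpha\ge1/2$ whenever all $|\theta_\alpha|\le1$. Let $z_i$ be finitely many points with $\epsilon\sum_i|\psi_\alpha(z_i)|\le1$ for every $\alpha$. Let $\varpi$ be the probability density on the cube $\{|\theta_\alpha|\le1\}$ proportional to*
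$$\prod_\alpha\cos^2(\pi\theta_\alpha/2)\prod_it_\theta(z_i).$$
*Then $\int(T\cdot\nabla\log\varpi)^2\varpi\,d\theta\le C'|T|^2$ for every vector $T$, where $C'$ depends only on $C$.*

Define

$$\kappa=\min\Big\{1,\frac{2s}{d},\frac{s(d+2)+2d}{d(d+1)}\Big\},\qquad \kappa_0=\min\Big\{1,\frac{2s}{d},\frac{s+1}{d}\Big\}. \tag{3}$$

The third term in $\kappa$ is smaller than the second exactly when $s>2$. Below, $\eta>0$ is fixed and $N\to\infty$.

**Theorem 1.** *On the torus,*
$$\delta(N,n)\to0\ \text{ if }n\le N^{\kappa-\eta},\qquad \delta(N,n)\to1\ \text{ if }n\ge N^{\kappa+\eta}.$$
*Moreover, if*
$$s>s^*=\max\Big\{\frac d2,\frac{d(d-1)}{d+2}\Big\},$$
*then $\delta(N,n)\to0$ for $n\le(1-\eta)N$.*

**Theorem 2.** *Under Condition 1,*
$$\delta(N,n)\to0\ \text{ if }n\le N^{\kappa_0-\eta},\qquad \delta(N,n)\to1\ \text{ if }n\ge N^{\kappa+\eta}.$$

**Theorem 3.** *Let $1<s<d-1$ and $\eta>0$. There are a dimension $m$, a measure $\nu$ on $R^m$ satisfying Condition 1, and integers $N_i\to\infty$ such that $\delta(N_i,n_i)\to1$ whenever $n_i\ge N_i^{\kappa_0+\eta}$.*

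**Remark 2.** (a) If $s<s^*$ then $\kappa<1$. Under Condition 1, independent transitions then need to be polynomially more numerous than the steps of the trajectory they replace. By Remark 1, a trajectory never needs more than a logarithmic factor to replace them.

(b) On the torus with $s>s^*$, take any loss with values in $[0,1]$. The minimax risk from a trajectory of length $(1-\eta)N$ is at least the minimax risk from $N$ independent transitions, minus $o(1)$.

(c) If $s\le1$ or $s\ge d-1$, then $\kappa_0=\kappa$, and Theorem 2 gives the exact exponent for every $\nu$ satisfying Condition 1. For integer $d$ and $1<s<d-1$, Theorems 1 and 3 show that the order of $\gamma_h$ does not determine the exponent. For example, if $d=10$ and $s=5$, then $\kappa=8/11$ and $\kappa_0=3/5$.

(d) We do not identify the exponent of each individual $\nu$ when $1<s<d-1$. Nor do we decide whether $(1-\eta)N$ steps can be simulated when $s=s^*$.

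## 3 Proof of the Results

Constants $c,C$ do not depend on $N$ or $t$, and all estimates are uniform in $t$. We write $O(N^{-\infty})$ for a quantity smaller than every negative power of $N$.

**Proof of Lemma 2.** By convexity,
$$E(e^{\lambda D_k/b}|\mathcal H_{k-1})\le\exp\{\lambda(1+\lambda)E(D_k|\mathcal H_{k-1})/b\}.$$
This gives one exponential supermartingale for even $k$ and one for odd $k$. Apply Markov's inequality to each. □

**Proof of Lemma 3.** We use the barycentric spanners of Awerbuch and Kleinberg (2008). Let $\Phi$ be the vector formed by a basis of $\mathcal V$, and let $Z_0,\dots,Z_M$ be independent with law $\mu$. Among the $\Phi(Z_i)$ choose a basis of their span with maximal volume, breaking ties at random. By Cramer's rule, every $\Phi(Z_i)$ is a combination of the chosen vectors with coefficients in $[-1,1]$.

By symmetry, the index $0$ is chosen with probability at most $k/(M+1)$. So, for $z$ outside a set of measure $2k/M$, it is chosen with probability at most $1/2$ given $Z_0=z$. When it is not chosen, write $\Phi(Z_0)=\sum_{i\ge1}c_i\Phi(Z_i)$ with the coefficients above. The signed measure
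$$A\mapsto E\Big(\sum_{i\ge1}c_i1_A(Z_i)\ \Big|\ Z_0=z,\ 0\text{ not chosen}\Big)$$
is bounded by $2M\mu$, has variation at most $k$, and integrates $\Phi$ to $\Phi(z)$. Let $w(z,\cdot)$ be its density. □

**Proof of Lemma 4.** The gradient of $\varpi$ vanishes on the boundary, so $\int\partial_T^2\varpi=0$. Hence the integral to be bounded is the $\varpi$-mean of
$$-\partial_T^2\log\varpi=\frac{\pi^2}{2}\sum_\alpha T_\alpha^2\sec^2(\pi\theta_\alpha/2)+\epsilon^2\sum_i\frac{(\sum_\alpha T_\alpha\psi_\alpha(z_i))^2}{t_\theta(z_i)^2}.$$
By the Cauchy–Schwarz inequality, the second term is at most $4C|T|^2$. Also $|\partial_\alpha\log\prod_it_\theta(z_i)|\le2$, so the density of $\theta_\alpha$ is at most $e^4\cos^2(\pi\theta_\alpha/2)$. This bounds the mean of the first term. □

### A simulator

Assume Condition 1. Fix a small $\zeta>0$ and put
$$\tau=N^{-\zeta},\qquad r\asymp(N\tau)^{-1/d}.$$
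Let $\Lambda(x,x')$ be symmetric and a $\nu$-density in each variable, with $\Lambda\le Cr^{-d}$ and $\Lambda=0$ for $|x-x'|>Cr$. Write
$$\Pi f(x,y)=\int\Lambda(x,x')f(x',y)\nu(dx'),\qquad Uf(z)=\int U(z,z')f(z')\nu^2(dz').$$

Call a signed kernel $U$ on $E^2\times E^2$ *light* if, for some $1\le b\le CN\tau^2$:

- $|U|\le b$ and $\int|U(z,\cdot)|\,d\nu^2\le C$ for all $z$;
- for each ball $B$ of radius $r$ in $E^2$, the function $U(z,\cdot)$ vanishes on $B$ for all $z$ outside a set of measure $Cb^{-1}\log N$.

**Proposition 1.** *Let $0\le\vartheta\le1$. If $\vartheta>0$, let $U,V$ be light kernels, not depending on $t$, with $|Uq|\le\tau$ and $Vq-\Pi q=o(1)$ uniformly. Put*

$$e=\big[\vartheta Uq-(I-\Pi)q\big]+\vartheta Uq\Big(\frac{\Pi q}{Vq}-1\Big), \tag{4}$$

*so that $e=\Pi q-q$ when $\vartheta=0$. Assume $n\sup_t\int e^2d\nu^2\to0$. Then $\delta(N,n)\to0$ in each of the following cases:*

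*(a) $n\le N\tau^2$;*

*(b) $n=\lfloor(1-\eta)N\rfloor$, $\vartheta\le\tau^2$, and $\Lambda$ is Lipschitz with constant at most $N^C$.*

**Proof.** (i) *Reading the data.* Take $X_0$ to be the first coordinate of one observed pair. Put $N'=N-N^{2/3}$. A Poisson variable with mean $N'$ is smaller than $N$ with probability $1-o(1)$. So, after adding uniform heights, the other pairs supply the part below height $N'$ of a Poisson process $\Xi$ on $E^2\times[0,\infty)$ with intensity $q\nu^2\times du$. We run the simulator on all of $\Xi$, and later show that it reads nothing above $N'$ with probability $1-o(1)$.

The simulator keeps a level function $G$ on $E^2$, initially zero, and has read the points below its graph. Given $g\ge0$, it may perform two operations.

- *First point:* raise $G$ by $\xi g$ until a new point is met, as in Lemma 1.
- *Slab:* raise $G$ by $g$. The new points form a Poisson process with intensity $gq\nu^2$.

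After either operation, the unread part, shifted down by $G$, is a copy of $\Xi$ independent of the past.

(ii) *One step.* Put $J=\lceil\log^2N\rceil$ and $\tau_0=1/\log N$. From the state $x$, repeat the following trial until it is accepted.

Read a first point with $g(x',y)=\Lambda(x,x')$, and let $Y$ be its second coordinate. The density of $Y$ is proportional to $\Pi q(x,\cdot)$. Put $z=(x,Y)$. With probability $1-\vartheta$, leave the trial unchecked and accept it with probability $1/(1+\tau_0)$.

Otherwise *check* the trial. Read a slab with $g=|U(z,\cdot)|/\tau$, and let $\hat U$ be $\tau$ times the sum of the signs of $U(z,\cdot)$ at its points. Then $E\hat U=Uq(z)$, and the Poisson exponential formula gives
$$E\exp\{|\hat U-Uq(z)|/\sqrt\tau\}\le C.$$
From $J$ further slabs obtain in the same way estimates $\hat V_1,\dots,\hat V_J$ of $Vq(z)$. Truncate $\hat U$ to $[-\tau^{1/3},\tau^{1/3}]$ and each $\hat V_i$ to $[0,2L^2]$. This changes their means by $O(N^{-\infty})$. Put
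$$\hat R=\frac1{2L^2}\sum_{j=0}^{J-1}\prod_{i=1}^j\Big(1-\frac{\hat V_i}{2L^2}\Big).$$
Summing a geometric series gives $E\hat R=1/Vq(z)+O(N^{-\infty})$. Also $|\hat U\hat R|\le\tau_0$ for large $N$. Accept with probability $(1+\hat U\hat R)/(1+\tau_0)$.

The accepted $Y$ is the next state. Every acceptance probability lies in $[1-2\tau_0,1]$.

(iii) *The law of the output.* Given $z$, the variables $\hat U$ and $\hat R$ are independent. So the output is a Markov chain whose transition density $t^*(x,\cdot)$ is proportional to
$$\Pi q\,(1+\vartheta Uq/Vq)+O(N^{-\infty})=q+e+O(N^{-\infty}).$$
Since $e=o(1)$ uniformly, $t^*=(1+o(1))t$, and every state has a bounded density. By the chain rule, the Kullback–Leibler divergence of the output from $P_t^n$ is at most
$$Cn\int(t^*-t)^2d\nu^2\le Cn\int e^2d\nu^2+o(1)\to0.$$
The total variation distance therefore tends to zero as well.

(iv) *The final level.* With probability $1-O(N^{-\infty})$, each step has at most $J$ trials and every $\xi$ is at most $J$. Let $\mathcal H_k$ be the history up to the arrival at $X_k$, with $\mathcal H_{-1}$ trivial.

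Fix a Borel set $A\subset E^2$. Given $\mathcal H_{k-1}$, the expected number of trials from $X_k$ with $z\in A$ is at most $C\nu^2(A)$. For checked trials there is an extra factor $\vartheta$. Apply Lemma 2 to the first $J$ trials of each step. With probability $1-O(N^{-\infty})$, the total numbers of such trials and of such checked trials are at most

$$C(n\nu^2(A)+J^2)\qquad\text{and}\qquad C(\vartheta n\nu^2(A)+J^2). \tag{5}$$

Cover $E^2$ by polynomially many balls of radius $r$. By (5) and lightness, the slabs for each of the two kernels raise $G$ on any ball by at most
$$CJ\,\frac b\tau\Big(\frac{\vartheta n\log N}{b}+J^2\Big)\le CJ^3\Big(\frac{\vartheta n}{\tau}+N\tau\Big).$$
This is $o(N)$ in both cases (a) and (b). The first-point operations raise $G$ by at most
$$CJr^{-d}(nr^d+J^2)\le CJ^3(n+N\tau).$$
This is $o(N)$ in case (a), which is now proved.

(v) *Case (b).* Let $\Theta_k$ be the sum of the variables $\xi$ in the step from $X_k$. The first-point operations raise $G(x',y')$ by $\sum_{k<n}\Theta_k\Lambda(X_k,x')$. Each $\xi$ has mean $1/\Pi p(X_k)$, so
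$$E(\Theta_k|\mathcal H_k)\le(1+o(1))/p(X_k).$$
Put $D_k=\min(\Theta_k,J^2)\Lambda(X_k,x')\le CJ^2N\tau$. By the equicontinuity of $t$ and $p$, for $k\ge1$,
$$E(D_k|\mathcal H_{k-1})\le(1+o(1))\,t(X_{k-1},x')/p(x').$$

For the true chain, (2) and equicontinuity give $n^{-1}\sum_k t(X_k,x')\to p(x')$ in probability, uniformly in $x'$. By (iii) the same holds for the output. Apply Lemma 2 with $\lambda=\tau_0$ and $u=J$ on a polynomially fine net of points $x'$, and use the Lipschitz bound between them. Together with (iv), this gives $\sup G\le n+o(N)<N'$ with probability $1-o(1)$. □

### An obstruction

Assume Condition 1 and fix $\zeta>0$. Let the following parameters depend on $N$:
$$n\le N,\quad N^{-C}\le h\le N^{-1/(2d)},\quad 0<\epsilon\le N^{-c},\quad \varrho\le CN^{-(1+\zeta)/d},\quad 0<\lambda\le1 .$$
Let $\phi_\alpha$ be finitely many functions on $R^{2m}$ such that

$$\Big\|\epsilon\sum\theta_\alpha\phi_\alpha\Big\|_s\le\tfrac14\min\{1/2,\,1-1/L\}\quad\text{whenever all }|\theta_\alpha|\le1. \tag{6}$$

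Let $\omega^0_\alpha,\omega^1_\alpha$ be functions on $E^2$. Suppose that, on $E^2$, the three functions with index $\alpha$ are bounded by $C$ and vanish outside a set $B_\alpha$ of diameter at most $Ch$. Suppose also that each point lies in at most $C$ of the sets $B_\alpha$. Put
$$\Gamma_j(z,z')=\sum_\alpha\phi_\alpha(z)\omega_\alpha^j(z'),\qquad j=0,1.$$

**Proposition 2.** *Assume that on $E^2$, uniformly,*

$$0\le\Gamma_0\le1,\quad \Gamma_0(z,z)=1,\quad \Gamma_1\ge\lambda\Gamma_01_{\{|z-z'|>\varrho\}},\quad \Gamma_1(z,z)=o(\lambda), \tag{7}$$

*and that*

$$\Delta=\Big(Nh^{2d}+h^d+\frac1{\epsilon\sqrt n}\Big)\log^3N=o(\lambda). \tag{8}$$

*Then $\delta(N,n)\to1$.*

**Proof.** We show that a successful simulator must stay within $\varrho$ of the observed pairs at almost every step, and that those pairs cannot be joined so closely.

(i) *The prior.* Centre $\phi_\alpha$ in both variables:
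$$\psi_\alpha(x,y)=\phi_\alpha(x,y)-\int\phi_\alpha(x,\cdot)\,d\nu-\int\phi_\alpha(\cdot,y)\,d\nu+\int\phi_\alpha\,d\nu^2 .$$
By (6), $t_\theta=1+\epsilon\sum\theta_\alpha\psi_\alpha$ belongs to $\mathcal T$, and its stationary density is $1$. On $E^2$ we have $\sum|\psi_\alpha|\le C$, so $t_\theta=1+o(1)$.

Give the $\theta_\alpha$ independent priors with density $\cos^2(\pi\theta_\alpha/2)$. Write $Z_1,\dots,Z_N$ for the input pairs and $Z'_k=(X_{k-1},X_k)$ for the transitions of a path. In both experiments the posterior has the form in Lemma 4. Denote the two posteriors by $\varpi$ and $\varpi'$.

(ii) *Typical configurations.* Each of the following holds with probability $1-o(1)$, for the input and for a true path.

(T1) Every $B_\alpha$ contains at most $C\log^2N$ of the pairs. Every strip $B\times E$ or $E\times B$, with $B$ a ball of radius $Ch$, contains at most $C(Nh^d+\log^2N)$ of them. This follows from Lemma 2 and a covering by polynomially many balls.

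(T2) No two pairs with different indices are within $2\varrho$. Indeed, two such pairs are within $u$ with probability at most $Cu^{2d}$, even if they are consecutive transitions, and $N^2\varrho^{2d}\to0$.

The same bound and Markov's inequality give, for a true path and with probability $1-o(1)$:

(T3) There are at most $n^2h^{2d}\log N$ couples $k\ne l$ with $|Z'_k-Z'_l|\le Ch$.

Fix an integer $j_0>1+1/\zeta$. With probability $1-o(1)$ the input satisfies:

(T4) There is no sequence of $j_0$ distinct input pairs in which each begins within $2\varrho$ of the end of the preceding one. Indeed, the expected number of such sequences is at most $N^{j_0}(C\varrho^d)^{j_0-1}\to0$.

The difference $\psi_\alpha-\phi_\alpha$ is $O(h^d)$ on two strips and $O(h^{2d})$ elsewhere. So (T1) implies

$$\sum_i|\psi_\alpha-\phi_\alpha|(Z_i)\le C(Nh^{2d}+h^d)\log^2N, \tag{9}$$

and likewise for the path. In particular, Lemma 4 applies to both posteriors for large $N$.

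(iii) *Comparison of the scores.* Suppose that, along a subsequence, some simulator has error at most $1-c_1$ for every $t$, where $c_1>0$. For a path define the vectors
$$T^j_\alpha=\sum_k\omega^j_\alpha(Z'_k),\qquad j=0,1.$$
By Lemma 4, with probability $1-o(1)$ a true path satisfies (T1)–(T3) and

$$|T^j\cdot\nabla\log\varpi'(\theta)|\le|T^j|\log N,\qquad j=0,1. \tag{10}$$

This event depends only on $\theta$ and the path. Hence it has probability at least $c_1-o(1)$ for the simulated path.

The simulated path is conditionally independent of $\theta$ given the input. By Lemma 4 again, with probability $1-o(1)$ the input is typical and (10) holds with $\varpi$ in place of $\varpi'$. Fix an outcome in the intersection of these events.

Subtracting the two scores cancels the prior, and gives
$$\Big|\sum_\alpha T^j_\alpha\Big[\sum_i\frac{\psi_\alpha(Z_i)}{t_\theta(Z_i)}-\sum_l\frac{\psi_\alpha(Z'_l)}{t_\theta(Z'_l)}\Big]\Big|\le\frac{2|T^j|\log N}{\epsilon}.$$
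We have $\sum_\alpha|T^j_\alpha|\le Cn$ and, by (T1), $|T^j|^2\le Cn\log^2N$. Use (9) to replace $\psi_\alpha$ by $\phi_\alpha$, and (T3) to discard the terms $\Gamma_j(Z'_l,Z'_k)$ with $l\ne k$. For large $N$ we obtain

$$\Big|\frac1n\sum_k\Big[\sum_i\frac{\Gamma_j(Z_i,Z'_k)}{t_\theta(Z_i)}-\frac{\Gamma_j(Z'_k,Z'_k)}{t_\theta(Z'_k)}\Big]\Big|\le\Delta,\qquad j=0,1. \tag{11}$$

(iv) *The contradiction.* By (7) and (8), the case $j=0$ of (11) gives
$$\frac1n\sum_k\sum_i\Gamma_0(Z_i,Z'_k)\ge1-o(1).$$
The case $j=1$ shows that the terms with $|Z_i-Z'_k|>\varrho$ contribute only $o(1)$ to this average. By (T2) for the input, each $k$ has at most one other term, and that term is at most $1$.

Thus all but $o(n)$ of the simulated transitions lie within $\varrho$ of an input pair. Since $n\to\infty$ by (8), some $j_0$ consecutive transitions do so. Their input pairs are distinct by (T2) for the path. This contradicts (T4). □

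### The theorems

**Proof of the negative parts of Theorems 1 and 2.** (i) Suppose $\kappa<1$. By monotonicity we may take $\eta$ small and $n=\lceil N^{\kappa+\eta}\rceil\le N$. Put $\zeta=\eta/2$ and $\varrho=N^{-(1+\zeta)/d}$.

Let $\chi\ge0$ be smooth with compact support and $\sum_{a\in Z^{2m}}\chi(u-a)^2=1$. Put $\chi_a(z)=\chi(z/h-a)$. For the $\phi_\alpha$ take the functions $\chi_a(z)(z/h-a)^\beta$ with $|\beta|\le2$ whose supports meet $E^2$. Then (6) holds with $\epsilon$ a small multiple of $h^s$. The kernels
$$\Gamma_0(z,z')=\sum_a\chi_a(z)\chi_a(z'),\qquad \Gamma_1(z,z')=\Gamma_0(z,z')\,\frac{|z-z'|^2}{h^2}$$
have the required form, as one sees by expanding the square. For $h\ge\varrho$ they satisfy (7) with $\lambda=(\varrho/h)^2$.

If $s\le2$, take $h=\varrho$, so that $\lambda=1$. If $s>2$, take $h^{2d+2}=N^{-1-\zeta}\varrho^2$. Then
$$\lambda=N^{-(1+\zeta)/(d+1)},\qquad Nh^{2d}=N^{-\zeta}\lambda,\qquad h^d=\lambda^{1+d/2}.$$
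In both cases $\epsilon^2\lambda^2\asymp N^{-(1+\zeta)\kappa}$, so $n\epsilon^2\lambda^2\ge cN^{\eta/2}$. Hence (8) holds and Proposition 2 applies.

(ii) Suppose $\kappa=1$ and $n\ge N^{1+\eta}$. Fix a smooth $f$ with bounded derivatives, $\int f\,d\nu=0$ and $\int f^2d\nu>0$. Consider
$$t_j=1+j\epsilon f(x)f(y),\qquad 1\le j\le\log N,\qquad \epsilon=N^{-1/2-\eta/4}.$$
The laws $Q_{t_j}^N$ are all within $o(1)$ of a single law, and so are their images under any simulator. Under $P_{t_j}^n$, the average of $f(X_{k-1})f(X_k)$ has mean $j\epsilon(\int f^2d\nu)^2$ and variance $O(1/n)=o(\epsilon^2)$. So the true laws concentrate on disjoint events. One of these events has simulated probability $o(1)$, which gives $\delta(N,n)\to1$. □

**Proof of the positive part of Theorem 1.** Work in flat coordinates. Let $\Lambda(x,\cdot)$ be the product of triangular densities of half-width $r$ centred at $x$.

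(i) If $s\le2$, take $\vartheta=0$. By the symmetry of $\Lambda$, $|e|\le Cr^s$. Hence $e^2\le CN^{-2s/d+O(\zeta)}$.

(ii) Let $2<s\le2d+4$. Let $W_h$ be convolution on $E^2$ with $h^{-2d}w(\cdot/h)$. Here $w$ is smooth and compactly supported, has integral $1$, and has vanishing moments of orders $1,\dots,\lceil s\rceil$. Choose
$$h^{2d+2}=\frac{r^2}{N\tau^4},\qquad H^{-2d}=N\tau^2,\qquad \vartheta=\tau^2,$$
$$U=\vartheta^{-1}(I-\Pi)W_h,\qquad V=\Pi W_H .$$
Then $r/h=N^{-1/(2d+2)+O(\zeta)}$, which is smaller than $\tau$ for small $\zeta$.

The kernel $U$ vanishes for $|z-z'|>Ch$ and is bounded by
$$b=Cr^2h^{-2d-2}\tau^{-2}=CN\tau^2.$$
Since $bh^{2d}\le C$, it is light. The kernel $V$ is light with $b=CH^{-2d}$. Taylor's formula gives
$$|\vartheta Uq|\le Cr^2,\qquad |Vq-\Pi q|\le CH^s,\qquad |(I-\Pi)(W_hq-q)|\le Cr^2h^{s-2}.$$
So the hypotheses on $U$ and $V$ hold for small $\zeta$, and (4) yields $|e|\le Cr^2(h^{s-2}+H^s)$. Because $s\le2d+4$, we have $H^s\le h^{s-2}N^{O(\zeta)}$. Therefore
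$$e^2\le CN^{-\frac{s(d+2)+2d}{d(d+1)}+O(\zeta)}.$$
For $s>2d+4$, use this bound with $s$ replaced by $2d+4$, where the fraction already exceeds $1$.

(iii) Take $\zeta$ small. Proposition 1(a) gives the assertion for $n\le N^{\kappa-\eta}$. If $s>s^*$, the bounds above give $Ne^2\to0$, and Proposition 1(b) applies. □

**Proof of the positive part of Theorem 2.** We may assume $s\le\max\{1,d-1\}$, since $\kappa_0=1$ already at this value.

(i) *Partitions.* Take $r$ to be a power of $1/8$. For each power $\ell\in[r,1]$ of $1/8$, choose a maximal $\ell$-separated subset of $E$. Send each point of $E$ to a nearest point of the finest set, and each point of a set to a nearest point of the next coarser set.

This defines nested partitions of $E$. A cell of scale $\ell$ has diameter at most $3\ell$ and contains the intersection of $E$ with a ball of radius $\ell/4$ about its centre. So its measure is of order $\ell^d$, and a ball of radius $r$ meets a bounded number of cells of each scale.

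Let $\Pi$ average over the cells of scale $r$. If $s\le1$, take $\vartheta=0$. Then $|e|\le Cr^s$, and Proposition 1(a) finishes the proof.

(ii) *Weights.* Let $1<s\le d-1$. Choose powers of $1/8$ with
$$H\asymp(N\tau^2)^{-1/(2d)},\qquad \ell_1\asymp H^{1-(s-1)/d}.$$
Let $Q$ be a product of two cells of scale $\ell\in[H,\ell_1]$. Apply Lemma 3 to the normalized restriction of $\nu^2$ to $Q$, with $M=\lceil(\ell/H)^{2d}\rceil$. For $\mathcal V$ take the span of the functions $f$ and $\Pi f$, where $f$ is a polynomial of degree less than $s$.

Let $\ell(z)$ be the smallest scale at which $z$ is not exceptional, and put $W(z,\cdot)=w(z,\cdot)/\nu^2(Q)$ at that scale. Set
$$\vartheta=1,\qquad U=W(I-\Pi),\qquad V=W\Pi .$$
If there is no such scale, let $U(z,\cdot)=0$, and let $V(z,\cdot)$ be the uniform density on the product cell of scale $H$ containing $z$.

Both kernels are bounded by $CH^{-2d}$, have bounded integrals, and are supported in the cell used at $z$. If $\ell(z)=\ell>H$, then $z$ is exceptional at scale $\ell/8$. Hence, for each product cell $Q$ of scale $\ell$,

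$$\nu^2\{z\in Q:\ell(z)=\ell\}\le C(H/\ell)^{2d}\nu^2(Q)\le CH^{2d}. \tag{12}$$

There are $O(\log N)$ scales, so $U$ and $V$ are light.

(iii) *The error.* Let $\ell(z)=\ell$, and let $f$ be the Taylor polynomial of $q$ at a point of the corresponding cell $Q$. On $Q$,
$$|\Pi(q-f)|\le C\ell^s,\qquad |(I-\Pi)(q-f)|\le Cr\ell^{s-1},\qquad |(I-\Pi)q|\le Cr .$$
The weights reproduce $\Pi f$ and $(I-\Pi)f$ at $z$. Therefore
$$|Vq-\Pi q|(z)\le C\ell^s,\qquad |Uq|(z)\le Cr,\qquad |e(z)|\le Cr\ell^{s-1}.$$

The points with no admissible scale have measure at most $C(H/\ell_1)^{2d}\le CH^{2s-2}$. At these points $|e|\le Cr$ and $|Vq-\Pi q|\le CH$. By (12), and since $s-1<d$,
$$\int e^2d\nu^2\le Cr^2\Big(H^{2s-2}+\sum_\ell(H/\ell)^{2d}\ell^{2s-2}\Big)\le Cr^2H^{2s-2}\le CN^{-(s+1)/d+O(\zeta)}.$$
Now take $\zeta$ small and apply Proposition 1(a). □

**Proof of Theorem 3.** Here $\kappa_0=(s+1)/d<1$. We may assume $\kappa_0+\eta<1$. Put $\zeta=\min\{\eta/3,1/d\}$ and $\sigma=\zeta d/8$.

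(i) *The measure.* Choose an integer $m_0>d$ and put $a=2^{-m_0/d}<1/2$. Let $F\subset R^{m_0}$ be the product of $m_0$ copies of the two-piece Cantor set with ratio $a$. Its $a^{-jd}$ cells of generation $j$ have diameter of order $a^j$ and mutual distances at least $ca^j$. Its natural measure satisfies Condition 1.

Put $j_i=3^ij_*$, with $j_*$ large, and $r_i=a^{j_i}$. Choose $m_1$ with $\sigma(m_1-1)>d$. We can then assign to the cells of generation $j_i$ unit vectors in $R^{m_1}$ at mutual distances at least $r_i^\sigma$. Let $v_i(u)$ be the vector of the cell containing $u$.

The function $g=\sum_ir_iv_i$ is Lipschitz on $F$. Indeed, if $u,u'$ first lie in different cells at generation $j$, then only the terms with $j_i\ge j$ differ, and their sum is $O(a^j)$. Let $E$ be the graph of $g$ and $\nu$ the image of the natural measure. Then $\nu$ satisfies Condition 1.

(ii) *The perturbations.* Choose $N=N_i$ with $r_i\asymp N^{-(1+\zeta)/d}$, and put
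$$n=\lceil N^{\kappa_0+\eta}\rceil,\qquad j=\lceil j_i/2\rceil,\qquad h=a^j\asymp r_i^{1/2}.$$
Lift the cells to $E$, and regard $v=v_i$ as a function on $E$. On a cell of generation $j$, the sum $\sum_{l<i}r_lv_l$ is a constant $g_0$. Writing $x=(x^{(1)},x^{(2)})\in R^{m_0}\times R^{m_1}$, the affine function
$$\bar v(x)=(x^{(2)}-g_0)/r_i$$
equals $v(x)+O(r_i^2)$ on that cell.

For each product $Q$ of two such cells, take a smooth function $\chi_Q$ equal to $1$ on $Q$, with derivatives of order $k$ bounded by $C_kh^{-k}$. Take the supports disjoint and of diameter $O(h)$. For the $\phi_\alpha$ use $\chi_Q$ and the coordinates of $\chi_Q\bar v(x)$ and $\chi_Q\bar v(y)$. They are bounded on $E^2$, and their norms $\|\cdot\|_s$ are $O(h^{1-s}/r_i)$. So (6) holds with
$$\epsilon\asymp r_ih^{s-1}\asymp N^{-(1+\zeta)\kappa_0/2}.$$

(iii) *The kernels.* Let $\Gamma_0(z,z')$ be the indicator that $z=(x,y)$ and $z'=(x',y')$ lie in the same $Q$. Put
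$$\Gamma_1(z,z')=\Gamma_0(z,z')\big[2+C_1r_i^2-\bar v(x)\cdot v(x')-\bar v(y)\cdot v(y')\big].$$
If $C_1$ is large, the bracket exceeds
$$\tfrac12|v(x)-v(x')|^2+\tfrac12|v(y)-v(y')|^2$$
by an amount between $0$ and $2C_1r_i^2$.

Let $\varrho$ be a large multiple of $r_i$. If $|z-z'|>\varrho$, then either $x,x'$ or $y,y'$ lie in different cells of generation $j_i$. Thus (7) holds with $\lambda=r_i^{2\sigma}/2\ge cN^{-\zeta/2}$. Finally,
$$Nh^{2d}\asymp N^{-\zeta},\qquad h^d\le CN^{-1/2},\qquad \epsilon\sqrt n\ge cN^{(\eta-\zeta)/2}\ge cN^\zeta .$$
So (8) holds, and Proposition 2 completes the proof. □
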